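# On the Dimension of Convex Conic Reformulations of QCQPs and Rank Constrained Semidefinite Programs

Claude

*Autonomous unpublished manuscript*

**Abstract** Completely positive programming makes several classes of nonconvex problems convex, at the price of squaring the number of variables. This paper determines how much of that price is necessary. We allow any closed semialgebraic convex cone that depends only on the size of the problem. The linear constraints may depend on the feasible region in any way, but not on the objective. For semidefinite programs of order $n$ with a linear objective and rank at most $p\le(1-\epsilon)n$, where $\epsilon>0$ is fixed, the least dimension of such a cone is $\Theta(n^3p)$. Thus the $O(n^4)$ lifting of Bai, Mitchell and Pang has optimal order when $p$ is a fixed fraction of $n$, and it can be improved when $p=o(n)$. For quadratic programs with $n$ nonnegative variables, linear equations and $I$ quadratic inequalities, the least dimension is $(\frac12+o(1))In^2$, provided $I\to\infty$ and $I=o(n^2)$. For linear programs with binary variables or complementarity constraints it is $\Theta(n^2)$, which the standard completely positive cone attains. The lower bounds come from counting parameters along a chain of faces.

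**Keywords** QCQP · Complementarity constraints · Completely positive representation · Rank-constrained SDP · Conic lifts

## 1 Introduction

A conic reformulation replaces a nonconvex problem by a linear problem over an affine slice of a convex cone. Burer [4] showed that the completely positive cone, of dimension $O(n^2)$, serves this purpose for binary quadratic programs in $n$ variables. Burer and Dong [5] treated bounded quadratically constrained quadratic programs (QCQPs) with generalized completely positive cones. Bai, Mitchell and Pang [1] removed the boundedness assumption and included complementarity constraints and rank constraints. Their reformulation of a rank constrained semidefinite program (SDP) of order $n$ lifts a matrix variable a second time, so it has $O(n^4)$ variables. They point out that certain special problems do not need this second lifting [1, §5.3].

We ask whether some other cone could do the same work with fewer variables. No tractability is required of the cone. It need only be semialgebraic and the same for all problems of a given size. The answers are collected below.

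| Problem class | Least dimension |
|---|---|
| Linear programs in $n$ variables with binary or complementarity constraints | $\Theta(n^2)$ |
| SDPs of order $n$, linear objective, rank at most $p\le(1-\epsilon)n$ | $\Theta(n^3p)$ |
| Semidefinite complementarity constraints of order $n$, linear objective | $\Theta(n^4)$ |
| QCQPs over $\mathbb R^n_+$ with $2\le I\le n^2$ quadratic constraints | $\Theta(In^2)$ |
| The same, with $I\to\infty$ and $I=o(n^2)$ | $(\frac12+o(1))In^2$ |

Lifts over general cones were formalized by Gouveia, Parrilo and Thomas [10], and [8] is a survey. The closest precedents for our argument are of two kinds. Fiorini, Rothvoß and Tiwary [9], Gouveia, Robinson and Thomas [11], and Padrol [12] bound linear and semidefinite lifts of generic polytopes by counting parameters. Chains of faces serve as an obstruction to lifts in [8,10,14]. Other related bounds assume a normalization property of the cone [3], or concern linear formulations of polynomial size [6].

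Neither technique alone gives our bounds. The slices of a $D$-dimensional cone have on the order of $D^2$ parameters, so a family with $P$ parameters only forces $D=\Omega(\sqrt P)$. A chain of faces is essentially no longer than the dimension of the set being represented. In every row of the table, both arguments therefore stop at the order of the dimension of the convex hull itself. We are not aware of an earlier bound of larger order for these classes that holds over all semialgebraic cones.

Section 2 defines the model and gives a general upper bound. In Section 3 we combine the two techniques. If a cone represents the join of $k$ copies of a set, then one copy is already represented by a quotient of two faces, and this quotient has dimension at most about $D/k$. Choosing the faces takes about $D$ parameters, and slicing the quotient takes about $(D/k)^2$. For large $k$, almost every parameter of the set must therefore be paid for with a dimension. Section 4 builds such joins inside each problem class. Section 5 treats rational data, individual instances and cones that depend on the data, and shows that some regularity assumption on the cone is indispensable.

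## 2 Universal Cones and an Upper Bound

We begin by stating what a reformulation must do.

**Definition 1** A closed convex cone $\mathcal C\subseteq\mathbb R^D$ *represents* a set $S\subseteq\mathbb R^m$ if there are an affine subspace $\mathcal L$ and an affine map $\pi$ such that
$$\operatorname{cl}\pi(\mathcal C\cap\mathcal L)=\operatorname{cl}\operatorname{conv}S. \tag{1}$$
The representation is *exact* if $\pi(\mathcal C\cap\mathcal L)=\operatorname{conv}S$. A cone is *universal* for a class $\mathcal A$ of sets if it represents each of them. We write $D(\mathcal A)$ for the least $D$ such that $\mathbb R^D$ contains a semialgebraic universal cone for $\mathcal A$.

Condition (1) says that, for every $c$, minimizing $c^Tx$ over $S$ and minimizing $c^T\pi(z)$ over $\mathcal C\cap\mathcal L$ give the same value. An exact representation also preserves attainment, as in [1, Theorem 4]. Our lower bounds use only (1), and our upper bounds are exact.

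No restriction is placed on how $\mathcal L$ and $\pi$ are found. They must not depend on the objective, since any single problem can be replaced by a trivial one with the same value. Note that a cone representing $S$ also represents every affine image of $S$.

A family of sets $S_\theta$ is *semialgebraic* if $\{(x,\theta):x\in S_\theta\}$ is semialgebraic. We use the following standard facts [2,7].

- A set defined from semialgebraic sets by a first-order formula is semialgebraic.
- The dimension of a finite union is the largest dimension of its members.
- If the nonempty fibers of a semialgebraic map all have dimension at most $d$, then the dimension of the domain is at most that of the image plus $d$. The same holds with "at least" in both places.

The first result says that one dimension for each parameter is enough. The proof fixes the parameter by making its variance vanish, as Burer [4] does for linear constraints.

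**Proposition 1** *Let $\mathcal S\subseteq\mathbb R^m\times\mathbb R^P$ be nonempty, closed and semialgebraic. There is a closed semialgebraic convex cone in $\mathbb R^{m+P+3}$ that exactly represents $S_\theta=\{x:(x,\theta)\in\mathcal S\}$ for every $\theta$.*

*Proof* Define
$$\mathcal E=\{(x,\theta,\mu,\tau):(x,\theta)\in\mathcal S,\ \mu\ge\|\theta\|^2,\ \tau\ge\|x\|^2\}.$$
We first show that $\operatorname{conv}\mathcal E$ is closed. Consider a convergent sequence of convex combinations $\sum_j\lambda_j(x_j,\theta_j,\mu_j,\tau_j)$ of points of $\mathcal E$. By Carathéodory's theorem, the number of terms can be held fixed. The nonnegative numbers $\lambda_j\mu_j$ and $\lambda_j\tau_j$ are bounded, and
$$\|\lambda_jx_j\|^2\le\lambda_j(\lambda_j\tau_j),\qquad \|\lambda_j\theta_j\|^2\le\lambda_j(\lambda_j\mu_j).$$
Along a subsequence, all weights and all weighted terms therefore converge. If a weight has a positive limit, its point converges in $\mathcal E$. If a weight tends to zero, its weighted term tends to some $(0,0,\mu',\tau')$ with $\mu',\tau'\ge0$. Adding such a vector preserves $\operatorname{conv}\mathcal E$, so the limit lies in $\operatorname{conv}\mathcal E$.

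Let $\mathcal C$ be the closed convex cone generated by $\{1\}\times\mathcal E$. It is semialgebraic, and its slice at first coordinate 1 is $\operatorname{conv}\mathcal E$. Given $\theta^0$, impose in addition $\theta=\theta^0$ and $\mu=\|\theta^0\|^2$. By strict convexity of $\|\cdot\|^2$, a convex combination satisfying these equations has $\theta_j=\theta^0$ whenever $\lambda_j>0$. Conversely, each $x\in S_{\theta^0}$ gives the point $(x,\theta^0,\|\theta^0\|^2,\|x\|^2)$ of the slice. The projection of the slice onto $x$ is thus $\operatorname{conv}S_{\theta^0}$. □

## 3 A Lower Bound for Joins of Planar Sets

Let $Q\subseteq\mathbb R^2$ be compact and convex. Its *$k$-fold join* is
$$J_k(Q)=\operatorname{conv}\bigcup_{i=1}^k\ \{0\}^{i-1}\times(\{1\}\times Q)\times\{0\}^{k-i}\ \subseteq(\mathbb R^3)^k.$$
If $K$ is the cone generated by $\{1\}\times Q$, then $J_k(Q)$ generates the product cone $K^k$.

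For a face $F$ of a closed convex cone, write $F^\diamond=F^*\cap\operatorname{span}F$ for the dual of $F$ within its span. Recall that if $F$ is the smallest face containing a nonempty convex set $A$, then $\operatorname{ri}A\subseteq\operatorname{ri}F$ [13, Theorem 18.2].

The first lemma removes the closure in (1) by passing to dual cones. It is a standard duality argument; compare [10].

**Lemma 1** *Let $\mathcal C$ be a closed convex cone, $L$ a subspace and $\Pi$ a linear map. Suppose $\mathcal K=\operatorname{cl}\Pi(\mathcal C\cap L)$ has nonempty interior. Then there are a face $F$ of $\mathcal C$, a subspace $L'$ and a linear map $\Psi$ on $L'$ such that $\Psi(F^\diamond\cap L')=\mathcal K^*$.*

*Proof* Let $F$ be the smallest face containing $\mathcal C\cap L$, and replace $L$ by $L\cap\operatorname{span}F$. Then $\mathcal C\cap L=F\cap L$ is unchanged, and $L$ meets $\operatorname{ri}F$. Let $L'$ consist of the $y\in\operatorname{span}F$ for which some $v$ satisfies
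$$\langle y,z\rangle=\langle v,\Pi z\rangle\quad\text{for all }z\in L. \tag{2}$$
Since $\mathcal K$ has nonempty interior, $\Pi$ is surjective on $L$. Hence $v$ is unique, and $\Psi(y)=v$ is linear.

Now $v\in\mathcal K^*$ if and only if the functional $z\mapsto\langle v,\Pi z\rangle$ on $L$ is nonnegative on $F\cap L$. Because $L$ meets $\operatorname{ri}F$, this holds if and only if the functional extends to one that is nonnegative on $F$ [13, Corollary 16.4.2]. That is, (2) holds for some $y\in F^\diamond$. □

The second lemma recovers one factor of a product from a short step in a chain of faces.

**Lemma 2** *Let $\mathcal G\subseteq\mathbb R^N$ and $R\subseteq\mathbb R^3$ be closed convex cones. Suppose $\Psi(\mathcal G\cap L')=R^k$ for a subspace $L'$ and a linear map $\Psi$. Then $\mathcal G$ has faces $G'\subseteq G$ with $\dim G-\dim G'\le N/k$ and the following property. If $\rho$ is the orthogonal projection onto $W=\operatorname{span}G\cap(\operatorname{span}G')^\perp$, then*
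$$R=\{v:(\rho g,v)\in\Lambda\text{ for some }g\in G\} \tag{3}$$
*for some subspace $\Lambda\subseteq W\times\mathbb R^3$.*

*Proof* Write $\Psi=(\Psi_1,\dots,\Psi_k)$. For $i=0,\dots,k$, let
$$L_i=\{y\in L':\Psi_jy=0\text{ for all }j>i\},$$
and let $G_i$ be the smallest face of $\mathcal G$ containing $\mathcal G\cap L_i$. These faces are nested, so $\dim G_i-\dim G_{i-1}\le N/k$ for some $i\ge1$. Take $G=G_i$, $G'=G_{i-1}$ and
$$\Lambda=\{(\rho y,\Psi_iy):y\in L'\cap\operatorname{span}G\}.$$

Let $v\in R$. Some $y\in\mathcal G\cap L'$ has $\Psi_iy=v$ and $\Psi_jy=0$ for $j\ne i$. Then $y\in\mathcal G\cap L_i\subseteq G$ and $(\rho y,v)\in\Lambda$.

Conversely, let $(\rho g,v)\in\Lambda$ with $g\in G$. There is a $y\in L'\cap\operatorname{span}G$ with $\Psi_iy=v$ and $\rho y=\rho g$, so $y-g\in\operatorname{span}G'$. Choose $y'\in\operatorname{ri}(\mathcal G\cap L_{i-1})\subseteq\operatorname{ri}G'$. For large $\lambda$ we have $y-g+\lambda y'\in G'$, and hence $y+\lambda y'\in\mathcal G\cap L'$. Since $\Psi_iy'=0$, it follows that $v=\Psi_i(y+\lambda y')\in R$. □

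We can now count parameters. For later use, the cone is allowed to depend on $\nu$ real numbers. A fixed cone is the case $\nu=0$.

**Theorem 1** *Let $U\subseteq\mathbb R^P$ be a nonempty open box, and let $Q_\theta$, $\theta\in U$, be a semialgebraic family of pairwise distinct compact convex subsets of $\mathbb R^2$ with nonempty interior. Let $\mathcal C_\sigma\subseteq\mathbb R^D$ be a semialgebraic family of closed convex cones, indexed by a subset of $\mathbb R^\nu$. Put $N=D+1$, and suppose*
$$P>\nu+N+\frac14\Big(\frac Nk+3\Big)^2. \tag{4}$$
*Then the set $U_0$ of those $\theta$ for which some $\mathcal C_\sigma$ represents $J_k(Q_\theta)$ is semialgebraic and has dimension less than $P$.*

*Proof* The set $U_0$ has a first-order definition, so it is semialgebraic. Let $K_\theta$ be the cone generated by $\{1\}\times Q_\theta$. These cones are closed and distinct, so their duals are distinct.

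*Homogenization.* Suppose $\mathcal C_\sigma$ represents $J_k(Q_\theta)$ through $\mathcal L$ and $\pi$. Let $\hat{\mathcal C}_\sigma=\mathbb R_+\times\mathcal C_\sigma\subseteq\mathbb R^N$ and $L=\operatorname{span}(\{1\}\times\mathcal L)$. Let $\Pi$ be the linear map with $\Pi(1,z)=\pi(z)$. Since $\mathcal C_\sigma\cap\mathcal L$ is nonempty, $\hat{\mathcal C}_\sigma\cap L$ is the closure of the cone generated by $\{1\}\times(\mathcal C_\sigma\cap\mathcal L)$. Therefore
$$\operatorname{cl}\Pi(\hat{\mathcal C}_\sigma\cap L)=K_\theta^k.$$
Apply Lemma 1, and then Lemma 2 with $\mathcal G=F^\diamond$ and $R=K_\theta^*$. We obtain a face $F$ of $\hat{\mathcal C}_\sigma$, faces $G'\subseteq G$ of $F^\diamond$, and a subspace $\Lambda$ for which the right side of (3) equals $K_\theta^*$. Call $(a,b,c)=(\dim F,\dim G,\dim G')$ the *type* of this description. There are finitely many types, and each satisfies $b-c\le N/k$.

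*The space of descriptions.* Fix a type. The smallest face of a cone $\mathcal G$ containing a point $z$ is
$$\{z'\in\mathcal G:z-\epsilon z'\in\mathcal G\text{ for some }\epsilon>0\},$$
so faces can be encoded semialgebraically by points. Encode subspaces by their orthogonal projection matrices. Let $\mathcal T$ be the semialgebraic set of tuples $(\sigma,z,y,y',\Lambda)$ such that

1. $z\in\hat{\mathcal C}_\sigma$, and the smallest face $F$ containing $z$ has dimension $a$;
2. $y\in F^\diamond$, and the smallest face $G$ of $F^\diamond$ containing $y$ has dimension $b$;
3. $y'\in G$, and the smallest face $G'$ of $F^\diamond$ containing $y'$ has dimension $c$;
4. $\Lambda$ is a subspace of $W\times\mathbb R^3$, with $W$ as in Lemma 2.

The subspaces of an $r$-dimensional space form a set of dimension at most $r^2/4$. Choosing the entries of a tuple in order gives
$$\dim\mathcal T\le\nu+N+a+b+\tfrac14(b-c+3)^2. \tag{5}$$

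*The fibers.* Let $\mathcal T'\subseteq\mathcal T$ consist of the tuples for which the right side of (3) equals $K_\theta^*$ for some $\theta\in U$. This $\theta$ is unique, so we have a semialgebraic map $\mathcal T'\to U$. Its value does not change when $(z,y,y')$ moves in $\operatorname{ri}F\times\operatorname{ri}G\times\operatorname{ri}G'$, because the three faces do not change. Every nonempty fiber therefore has dimension at least $a+b+c$. By (4) and (5), the image has dimension at most
$$\nu+N-c+\tfrac14(b-c+3)^2<P.$$
The images belonging to the finitely many types cover $U_0$. □

**Corollary 1** *Let $Q_\theta$ be as in Theorem 1. Suppose that for every $\theta\in U$ there are a set $S_\theta\in\mathcal A$ and an affine map $T$ with $\operatorname{conv}T(S_\theta)=J_k(Q_\theta)$. Then $N=D(\mathcal A)+1$ satisfies*
$$P\le N+\frac14\Big(\frac Nk+3\Big)^2, \tag{6}$$
*and hence*
$$N\ge\min\big\{P/2,\ k(\sqrt{2P}-3)\big\}. \tag{7}$$
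*In particular, $N\ge P/2$ whenever $k^2\ge P\ge16$.*

*Proof* A universal cone has $U_0=U$, so (4) fails with $\nu=0$. One of the two terms on the right of (6) is at least $P/2$, which gives (7). Finally, $\sqrt{2P}-3\ge\sqrt P/2$ when $P\ge16$. □

## 4 Specializations of Theorem 1

Each construction looks up an entry of a table and writes it into one of $k$ blocks. A *selector* is a vector of variables constrained to be a standard unit vector. Given several selectors, the mixed radix number whose digits are the selected positions, counted from zero, is a linear function of their entries. We call it their *index*.

The table entries will be
$$h_t=t^2+\delta_t,\qquad 0\le\delta_t<1,\qquad t=0,1,\dots,M-1. \tag{8}$$
Their second differences $2+\delta_{t-1}-2\delta_t+\delta_{t+1}$ are positive. So each $(t,h_t)$ is a vertex on the lower boundary of the convex hull of these points, and that boundary determines every $\delta_t$. In §4.1 and §4.2 we use the polygons
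$$Q_\theta=\operatorname{conv}\{(t,h_t):0\le t<P\},\qquad h_t=t^2+\theta_t,\qquad\theta\in(0,1)^P. \tag{9}$$
For $P\ge3$ they satisfy the hypotheses of Theorem 1.

### 4.1 Binary variables and linear complementarity constraints

Let $\mathcal B(n)$ be the class of sets
$$\{x\in\mathbb R^n_+:Ax=b,\ x_j\in\{0,1\}\text{ for }j\in B\}$$
whose linear constraints imply $x_j\le1$ for $j\in B$. Let $\mathcal{LC}(n)$ be the class of sets
$$\{x=(\bar x,x^1,x^2)\in\mathbb R^n_+:Ax=b,\ \langle x^1,x^2\rangle=0\}.$$
The completely positive cone of order $n+1$ represents every set in both classes exactly; see [4] and [1, Proposition 3]. With a quadratic objective, it is natural that order $n^2$ variables are needed. The next theorem shows that they are needed even with a linear one.

**Theorem 2** *Both $D(\mathcal B(n))$ and $D(\mathcal{LC}(n))$ are $\Theta(n^2)$.*

*Proof* Only the lower bound remains. Let $w=\lfloor n/13\rfloor\ge4$ and $P=w^2$. Take binary vectors $\xi,\eta,\alpha$ of length $w$, each with sum 1. Write $h_{ab}$ for the entry $h_t$ in (9) whose index $t$ is that of $(\xi,\eta)=(e_a,e_b)$. Introduce nonnegative variables $y_b,y'_b,t_c,s_c$ for $1\le b,c\le w$, with
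$$y_b+y'_b=\sum_ah_{ab}\xi_a,\qquad y_b\le P^2\eta_b,\qquad y'_b\le P^2(1-\eta_b),$$
$$\sum_cs_c=\sum_by_b,\qquad\sum_ct_c=\operatorname{index}(\xi,\eta),\qquad t_c+s_c\le P^2\alpha_c.$$
Since $t+h_t\le P^2$, each choice of selectors extends to exactly one feasible point. If $t$ is the index of $(\xi,\eta)$, that point has
$$(\alpha_c,t_c,s_c)=\alpha_c\,(1,t,h_t)\qquad\text{for every }c.$$
The convex hull of the projection onto these triples is $J_w(Q_\theta)$.

Including slacks, we have used $10w$ variables. Writing each binary restriction as $x+x'=1$, $0\le x\perp x'\ge0$ takes $3w$ more. Set any unused variables to zero. Corollary 1 with $k=w$ gives the lower bound $w^2/2-1$ for both classes. □

### 4.2 Semidefinite programs with rank or complementarity constraints

Let $\mathcal R(n,p)$ be the class of sets
$$\{X\in S^n_+:\operatorname{rank}X\le p,\ \langle A_i,X\rangle=b_i,\ i=1,\dots,\ell\}, \tag{10}$$
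where $\ell$ is arbitrary and $p\ge1$.

**Theorem 3** *Let $w=\lfloor(n-p-2)/10\rfloor$ and suppose $w\ge4$. Then*
$$\tfrac12w^3\min\{p,w\}-1\ \le\ D(\mathcal R(n,p))\ \le\ (np+2)\left(\tbinom{n+1}2+1\right)+2.$$
*Consequently, for each fixed $\epsilon>0$, we have $D(\mathcal R(n,p))=\Theta(n^3p)$ uniformly over $1\le p\le(1-\epsilon)n$.*

*Proof* For the upper bound, we reduce the number of equations to $np+1$ by the classical device of taking generic combinations. Let $V=\{YY^T:Y\in\mathbb R^{n\times p}\}$, which has dimension at most $np$. Write the equations as $a(X)=0$, where $a$ is affine with values in $\mathbb R^\ell$. The set
$$\{(X,E)\in V\times\mathbb R^{(np+1)\times\ell}:a(X)\ne0,\ Ea(X)=0\}$$
has dimension at most $np+(np+1)(\ell-1)<(np+1)\ell$. Some $E$ therefore lies outside its projection, and then $Ea(X)=0$ and $a(X)=0$ have the same solutions in $V$. Apply Proposition 1 with $m=\binom{n+1}2$ and $P=(np+1)(m+1)$.

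For the lower bound, let $p'=\min\{p,w\}$ and $P=w^3p'$. Regard $X\in V$ as the Gram matrix of $n$ vectors in $\mathbb R^p$. Require $p$ of them, $f_1,\dots,f_p$, to be orthonormal. The coordinates of every other vector in this basis are then entries of $X$.

A vector constrained to be orthogonal to $f_2,\dots,f_p$ equals $xf_1$ for some number $x$, and we call it a *scalar variable*. Each scalar variable, and each product of two of them, is an entry of $X$. Thus any quadratic equation in scalar variables is a linear equation in $X$. In particular, selectors can be defined by $x_a^2=x_a$ and $\sum_ax_a=1$.

Take selectors $\xi,\eta,\zeta,\alpha,\beta$ of length $w$ and a selector $\omega$ of length $p'$. Write $h_{abcj}$ for the entry in (9) whose index is that of $(\xi,\eta,\zeta,\omega)=(e_a,e_b,e_c,e_j)$. Introduce vectors $y_c,z_c$ for $1\le c\le w$, with
$$\langle y_c,f_j\rangle=\sum_{a,b}h_{abcj}\,\xi_a\eta_b,\qquad\langle z_c,f_j\rangle=\zeta_c\,\omega_j\qquad(j\le p'),$$
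and with their remaining coordinates zero. Finally, introduce scalar variables $t,s$ and $t_a,s_a$ for $1\le a\le w$, with
$$t=\operatorname{index}(\xi,\eta,\zeta,\omega),\qquad s=\sum_c\langle y_c,z_c\rangle,\qquad t_a=t\alpha_a,\qquad s_a=s\alpha_a.$$
All these equations are linear in $X$. They involve at most $p+10w+2\le n$ vectors, and we set the others to zero.

Each choice of selectors gives exactly one feasible $X$, and this $X$ has $s=h_t$. The triples
$$(\alpha_a\beta_b,\ t_a\beta_b,\ s_a\beta_b)=\alpha_a\beta_b\,(1,t,s),\qquad1\le a,b\le w, \tag{11}$$
consist of entries of $X$. The convex hull of the projection onto them is $J_k(Q_\theta)$ with $k=w^2$. Since $k^2\ge P\ge16$, Corollary 1 gives the lower bound. □

Let $\mathcal{SC}(n)$ be the class of sets of triples $(W,X,Z)\in(S^n_+)^3$ defined by linear equations and the complementarity constraint $\langle X,Z\rangle=0$.

**Corollary 2** *$D(\mathcal{SC}(n))=\Theta(n^4)$.*

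*Proof* The completely positive cone over $\mathbb R_+\times(S^n_+)^3$ is closed and semialgebraic, and it gives the upper bound by [1, Proposition 3]. The set (10) is the projection onto $X$ of a set in $\mathcal{SC}(n)$, obtained by replacing the rank constraint with $W+Z=I_n$, $\operatorname{trace}W=p$ and $\langle X,Z\rangle=0$; see [1, §5.3]. Apply Theorem 3 with $p=\lfloor n/2\rfloor$. □

### 4.3 General QCQPs

A quadratic objective is linear in $(x,xx^T)$. Accordingly, let $\mathcal Q(n,I)$ be the class of sets
$$\{(x,xx^T):x\in\mathbb R^n_+,\ Ax=b,\ f_i(x)\le0,\ i=1,\dots,I\},$$
where the $f_i$ are arbitrary quadratic functions. For this class we can identify the leading constant.

**Theorem 4** *For all $n$ and $I$,*
$$D(\mathcal Q(n,I))\le(I+2)\tbinom{n+2}2+2.$$
*If $2\le I\le n^2$, then $D(\mathcal Q(n,I))=\Theta(In^2)$. If $2\le I=o(n^2)$ as $n\to\infty$, then*
$$D(\mathcal Q(n,I))\ge\big(\tfrac12-o(1)\big)(I-1)n^2.$$

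*Proof* Replace $Ax=b$ by $\|Ax-b\|^2\le0$. Proposition 1 with $m=\binom{n+2}2-1$ and $P=(I+1)\binom{n+2}2$ gives the upper bound.

For the lower bounds, fix $0<\epsilon<1/5$ and let
$$w=\lfloor\epsilon n\rfloor,\qquad v=\big\lfloor\sqrt{(1-5\epsilon)n}\big\rfloor,\qquad g=\lceil\log_2I\rceil,\qquad M=(I-1)v^v.$$
We use the following nonnegative variables:

- selectors $\xi^1,\dots,\xi^v$ of length $v$;
- selectors $\alpha,\beta$ of length $w$;
- selectors $\gamma^1,\dots,\gamma^g$ of length 2;
- variables $u,u',t,s,s'$, and $t_a,s_a$ for $1\le a\le w$.

Their number is $v^2+4w+2g+5$, which is at most $n$ for large $n$. Unused variables are set to zero. The linear equations say that each selector has sum 1, and that
$$u=1+\operatorname{index}(\gamma^1,\dots,\gamma^g),\qquad u+u'=I-1,\qquad s+s'=M^2,$$
$$t=(u-1)v^v+\operatorname{index}(\xi^1,\dots,\xi^v),\qquad\sum_at_a=t,\qquad\sum_as_a=s.$$

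One quadratic constraint, of the kind without a Slater point studied in [1], enforces all the discrete structure:
$$\sum_{\text{selectors }\chi}\ \sum_{a\ne b}\chi_a\chi_b+\sum_{a\ne b}(t_a+s_a)\alpha_b\le0.$$
Every term is nonnegative, so every term vanishes. Hence the selectors are unit vectors, $t_a=t\alpha_a$ and $s_a=s\alpha_a$. The variable $u$ ranges over $\{1,\dots,I-1\}$, and $t\in\{0,\dots,M-1\}$ encodes $(u,\xi)$ bijectively.

The other $I-1$ quadratic constraints carry the parameters. They are
$$s\ge t^2+\phi_i(\xi)-(u-i)^2,\qquad i=1,\dots,I-1, \tag{12}$$
where
$$\phi_i(\xi)=\sum_{1\le j<j'\le v}\ \sum_{a,b=2}^v\theta_{ijj'ab}\,\xi^j_a\xi^{j'}_b,\qquad0<\theta_{ijj'ab}<v^{-2}.$$
On selectors we have $0\le\phi_i<1$, so the constraint with $i=u$ implies all the others in (12). For given selectors, $s$ therefore ranges over the interval $[t^2+\phi_u(\xi),M^2]$.

Let $Q_\theta$ be the convex hull of the feasible pairs $(t,s)$. Its lower boundary comes from a table of the form (8), so $Q_\theta$ determines $\phi_i(\xi)$ for all $i$ and all selectors $\xi$. Taking $\xi^j=e_a$, $\xi^{j'}=e_b$ and the other $\xi$-selectors equal to $e_1$ recovers $\theta_{ijj'ab}$. The polygons $Q_\theta$ are thus distinct. The triples (11) are entries of $xx^T$, so Corollary 1 applies with
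$$k=w^2,\qquad P=(I-1)\tbinom v2(v-1)^2=\Big(\frac{(1-5\epsilon)^2}2-o(1)\Big)(I-1)n^2.$$

For $2\le I\le n^2$, take $\epsilon=1/10$. Then $P=\Theta(In^2)$ and $k=\Omega(\sqrt P)$, so (7) gives $N=\Omega(In^2)$.

Now suppose $I=o(n^2)$ and keep $\epsilon$ fixed. If $N\le P$, then $N/k=O(I)$, and (6) gives $N\ge P-O(I^2)=(1-o(1))P$. The same conclusion is immediate if $N>P$. Letting $\epsilon$ tend to zero completes the proof. □

## 5 Scope of the Lower Bounds

The hard feasible regions in Section 4 are all compact, and those in Theorems 2 and 3 are finite. Because Theorem 1 controls the entire set $U_0$, the requirement of one cone for all real data can be relaxed in three ways.

**Corollary 3** *Each lower bound in Section 4 remains valid in each of the following settings.*

1. *The fixed semialgebraic cone is required to represent only the instances with rational data.*
2. *Only a single instance of the construction must be represented, the coordinates of its parameter $\theta$ are algebraically independent over $\mathbb Q$, and the cone is any closed convex cone with a semialgebraic description having rational coefficients.*
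3. *The cone may be chosen, separately for each instance, from a fixed semialgebraic family with $\nu$ real parameters, and $D$ is replaced by $D+\nu$.*

*Proof* It suffices to obtain (6) in each setting. If (4) holds, then $U_0$ is semialgebraic of dimension less than $P$, so it is nowhere dense.

1. In that case $U_0$ omits a rational $\theta\in U$, whose instance has rational data.

2. Our families $Q_\theta$ are defined over $\mathbb Q$. By quantifier elimination, $U_0$ is described by sign conditions on finitely many nonzero rational polynomials. None of them vanishes at the given $\theta$. If $\theta$ belonged to $U_0$, so would a neighborhood of $\theta$, which is impossible.

3. Here $U_0=U$, so (4) fails. This implies (6) with $N+\nu$ in place of $N$. □

*Remark 1* The reformulation of a QCQP in [1, Corollary 1 and Theorem 7] has only $O((n+I)^2)$ variables. This is consistent with Theorem 4, because its cone depends on the $I$ constraint Hessians and so has $\nu=I\binom{n+1}2$ parameters. When $I\to\infty$ and $I=o(n^2)$, it has $D+\nu=(\frac12+o(1))In^2$. By part 3 of Corollary 3, this total is asymptotically optimal. □

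*Remark 2* The proof of Theorem 1 uses semialgebraicity only through the three facts listed in Section 2. These hold for definable sets in any o-minimal expansion of the real field [7]. The lower bounds of Section 4 therefore also hold for cones definable with the real exponential function [15], including those built from exponential and power cones. □

Some assumption of this kind is necessary, as the following example shows.

*Example 1* Let $\mathcal S$ be as in Proposition 1, and let $\psi:\mathbb R\to\mathbb R^P$ be a continuous surjection, that is, a space-filling curve. The set $\{(x,u):(x,\psi(u))\in\mathcal S\}$ is closed and has the same fibers as $\mathcal S$, but only one parameter. The construction in Proposition 1 gives a closed convex cone in $\mathbb R^{m+4}$ that represents every fiber exactly. Thus $\mathcal R(n,p)$ has a universal cone of dimension $O(n^2)$ if arbitrary closed convex cones are admitted. □

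## 6 Conclusions and Future Work

Among fixed semialgebraic cones, the completely positive lifting has the least possible order of dimension for binary constraints, for linear and semidefinite complementarity constraints, and for rank constraints with $p/n$ bounded away from 0 and 1. This is so even when the objective is linear. For smaller ranks and linear objectives, the correct order is $n^3p$. For QCQPs with $I\to\infty$ and $I=o(n^2)$, a fixed cone needs asymptotically one dimension for each coefficient of the quadratic constraints.

Our bounds do not match when $n-p=o(n)$, and we have not determined the order when $I$ is much larger than $n^2$. We also make no computational claim for the cone of Proposition 1. It would be useful to know whether dimension $O(n^3p)$ can be reached by a cone with good semidefinite relaxations.
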